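# Bootstrapped Low-Rank Approximation without the Adjoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a linear operator from input-output pairs is a basic problem in scientific machine learning. The standard low-rank methods also query the adjoint of the operator, which a simulator or an experiment rarely provides. Without the adjoint, even rank-one matrices cannot be learnt efficiently, and existing guarantees need near-symmetry or a good basis known in advance. In this paper, we determine the price of the missing adjoint for sectorial matrices, a class that contains solution operators of coercive equations and successor representations of Markov chains. Suppose that an $n\times n$ matrix has norm at most one, lies within $\delta$ of rank $k$, and has its numerical range in a sector of half-angle $\alpha\pi/2$, where $0<\alpha\le1$. For every budget $N$ between order $k\log(n/k)$ and a small multiple of $n$, we show that the minimax spectral error from $N$ forward queries has order
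$$\min\big\{1,\sqrt{\ell^{\alpha}\delta}\big\},\qquad \ell=\min\{k,\log(n/N)\}.$$
With the adjoint, it has order $\delta$. The optimal algorithm bootstraps, using its own features as its next queries. For polynomially decaying singular values, losing the adjoint exactly squares the sample complexity.

## 1 Introduction

A low-rank approximation of a matrix $A$ is usually built in two stages. Products with $A$ give a set of features, and products with $A^\top$ refine these features and supply their coefficients (Halko et al., 2011). In operator learning, only the first kind of product is typically available.

Boullé et al. (2024) asked when an operator can be recovered from forward queries alone. Some hypothesis is needed, because a query to $uv^\top$ reveals just one linear measurement of $v$. Their positive results concern nearly symmetric matrices of exactly low rank, and operators whose adjoint maps into a known smoothness class. Their motivating examples, such as advection-diffusion, have another property, which refers to no basis: $\langle Ax,x\rangle\ge0$ for all $x$. We settle their question for this class, with matching upper and lower bounds.

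The idea comes from reinforcement learning. Le Lan et al. (2023) study the features learnt by predicting the values of auxiliary rewards, called *cumulants*. They find that Monte Carlo training leads to singular subspaces of the successor representation, whereas temporal difference (TD) training leads to invariant subspaces. Good Monte Carlo cumulants are right singular vectors, but good TD cumulants span the representation itself. In the query model, right singular vectors are what the adjoint provides, while invariant subspaces can be approached by feeding outputs back as inputs. The question is then how much of a non-normal operator such bootstrapped features capture.

In Section 3, we bound the error of these features using $O(k\log(n/k))$ queries, the same order as the power scheme that has access to the adjoint. Two losses appear: a factor $\ell^\alpha$ in finding the features, and a square root in finding their coefficients. In Section 4, we prove that every algorithm suffers both losses, even if it is adaptive, randomized and given a far larger budget. We then derive dimension-free rates (Section 4.1), and show that least-squares TD attains them from passive data when the spectrum decays fast enough (Section 4.2).

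## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms. The singular values of $A\in\mathbb R^{n\times n}$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with $\sigma_j=0$ for $j>n$. The orthogonal projection onto the column span of $\Phi$ is $P_\Phi$, and $P_\Phi^\perp=I-P_\Phi$. Constants $c,C$ are positive and universal unless a subscript shows a dependence. They may change between occurrences.

### 2.1 Sectorial Matrices

The numerical range of $A$ is $W(A)=\{x^*Ax:x\in\mathbb C^n,\ \|x\|=1\}$.

**Definition 1 (Sectorial matrix).** Let $\alpha\in(0,1]$ and $\theta=\alpha\pi/2$. The matrix $A$ is *$\alpha$-sectorial* if $W(A)$ is contained in
$$\mathcal S_\alpha=\{re^{it}:r\ge0,\ |t|\le\theta\}.$$
It is *accretive* if it is $1$-sectorial, that is, if $A+A^\top\succeq0$.

The class is closed under sums, transposition, congruence $A\mapsto VAV^\top$ and inversion. Discretized solution operators of bounded coercive variational problems are sectorial. So is the successor representation $(I-\gamma P^\pi)^{-1}$ in the inner product of the stationary distribution, with $\sin\theta=\gamma$.

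### 2.2 Learning from Forward Queries

An $N$-query algorithm chooses $N$ vectors $x$, possibly adaptively and at random, and observes each $Ax$ exactly. For $1\le k\le n$ and $0<\delta\le1$, let
$$\mathcal A=\{A\in\mathbb R^{n\times n}:\ A\text{ is }\alpha\text{-sectorial},\ \sigma_1(A)\le1,\ \sigma_{k+1}(A)\le\delta\}.$$

**Definition 2 (Minimax errors).** The *operator error* $R_{\rm op}(N)$ is the infimum of all $\varepsilon$ for which some $N$-query algorithm, on every $A\in\mathcal A$, returns $\hat A$ with $\|A-\hat A\|\le\varepsilon$ with probability at least $2/3$. The matrix $\hat A$ may have any rank. The *representation error* $R_{\rm rep}(N)$ is defined in the same way, for algorithms that return $\Phi$ with at most $N$ columns and incur the error $\|P_\Phi^\perp A\|$.

When $A^\top$ is available, the power scheme takes $\Phi=(AA^\top)^qAG$ for a Gaussian matrix $G$. Both errors are then $O(\delta)$ after $O(k\log(en/k))$ queries (Halko et al., 2011, Corollary 10.10).

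## 3 Bootstrapped Approximations

We start from $p$ random cumulants and repeatedly replace them by their values. In numerical terms, this is subspace iteration on $A$ itself.

**Bootstrapping with parameters $(p,q)$.**

1. Draw $G_0\in\mathbb R^{n\times p}$ with independent standard Gaussian entries.
2. For $t=0,\dots,q$, let $G_{t+1}$ be an orthonormal basis of the span of $AG_t$.
3. Return $\Phi=G_{q+1}$ and $\hat A=(A\Phi)\Phi^\top$.

This takes at most $(q+2)p$ queries. For a symmetric matrix, the analysis rests on three facts. Powers of the matrix have the powers of its singular values. A good representation of a power is a good representation of the matrix. Finally, rows and columns are interchangeable. All three fail for general matrices, and the next three lemmas replace them.

**Lemma 1 (Singular values of powers).** *If $A$ is accretive, then for all $k,q\ge1$,*
$$\sigma_{2k}(A^q)\le\big(32\,\sigma_{k+1}(A)\big)^q .$$

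For a general matrix, the corresponding bound holds at index $kq+1$. Accretivity keeps the number of large directions from growing with $q$.

**Lemma 2 (Taking roots).** *If $B$ is $\alpha$-sectorial, then for all $k,q\ge1$ and every unit vector $x$,*
$$\|Bx\|\le C\min\{k,q\}^{\alpha}\,\max\big\{\sigma_{k+1}(B),\ \|B^{q+1}x\|^{1/(q+1)}\big\}.$$

**Lemma 3 (From columns to rows).** *If $A$ is accretive, then for every $\Phi$,*
$$\|AP_\Phi^\perp\|\le3\sqrt{\sigma_1(A)\,\|P_\Phi^\perp A\|}.$$

Together, these give a guarantee that needs neither a spectral gap nor diagonalizability.

**Theorem 1 (Bootstrapped approximations).** *Let $A$ be $\alpha$-sectorial, let $4k\le p\le n$, and take $q=\lceil\log(en/p)\rceil$. With probability at least $1-2e^{-p/128}$,*
$$\|P_\Phi^\perp A\|\le C\min\{k,q\}^\alpha\,\sigma_{k+1}(A),\qquad
\|A-\hat A\|\le C\sqrt{\min\{k,q\}^\alpha\,\sigma_1(A)\,\sigma_{k+1}(A)} .$$

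*Proof.* See Appendix B, which also proves the three lemmas. ∎

The algorithm does not need to know $\alpha$. If rank at most $k$ is required, truncating the singular value decomposition of $\hat A$ gives error at most $\sigma_{k+1}(A)+2\|A-\hat A\|$.

## 4 The Price of the Adjoint

We now ask whether another algorithm could avoid the two losses in Theorem 1. A small example explains the square root. For an unknown unit vector $v$, consider
$$A=\begin{bmatrix}1&\sqrt\delta\,v^\top\\0&\delta I\end{bmatrix}.$$
This matrix is accretive and has $\sigma_2(A)\le\delta$. Its first coordinate axis is invariant and represents the columns with error $\delta$. Each query, however, reveals only one linear measurement of $v$, so the first row remains uncertain by about $\sqrt\delta$.

The factor $\ell^\alpha$ has a different origin. Discrete fractional integration of order $\alpha$ on $m$ points is sectorial and has norm of order $m^\alpha$, although all its eigenvalues equal one. We plant it among random directions in a noisy multiple of the identity. Forward queries can amplify their overlap with these directions by at most $C_\alpha^m$, starting from $\sqrt{N/n}$. The planted block therefore stays hidden when $m$ is a small multiple of $\log(n/N)$.

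**Theorem 2 (Minimax errors).** *Let $\alpha\in(0,1]$ and $\ell=\min\{k,\log(n/N)\}$. If $1\le N\le c_\alpha n$, then*
$$R_{\rm rep}(N)\ge c_\alpha\min\{1,\ell^\alpha\delta\},\qquad R_{\rm op}(N)\ge c_\alpha\min\{1,\sqrt{\ell^\alpha\delta}\}.$$
*If also $N\ge Ck\log(en/k)$, then*
$$R_{\rm rep}(N)\le C\min\{1,\ell^\alpha\delta\},\qquad R_{\rm op}(N)\le C\min\{1,\sqrt{\ell^\alpha\delta}\}.$$

*Proof.* See Appendix C. The lower bounds rest on an exact recursion for the overlaps between the queries and the planted directions. ∎

Table 1 compares these rates with those of an algorithm that may query the adjoint.

| Access | Representation error | Operator error | Operator error when $\sigma_j\le j^{-s}$ |
|---|---|---|---|
| $A$ and $A^\top$ | $\delta$ | $\delta$ | $N^{-s}$ |
| $A$ only | $\ell^\alpha\delta$ | $\sqrt{\ell^\alpha\delta}$ | $N^{-s/2}$ |

*Table 1. Orders of the minimax errors for $\alpha$-sectorial matrices. The first two error columns assume $\ell^\alpha\delta\le1$ and the range of $N$ in Theorem 2. The first row is justified in Appendix C.4.*

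### 4.1 Losing the Adjoint Squares the Sample Complexity

In operator learning, $n$ is the size of a discretization, and bounds should not depend on it. When the singular values decay polynomially, a bounded number of rounds suffices.

**Corollary 1 (Dimension-free rates).** *Fix $s>0$ and $\alpha\in(0,1]$. Over $\alpha$-sectorial matrices of arbitrary dimension with $\sigma_j(A)\le j^{-s}$ for all $j$, the minimax operator error from $N$ forward queries lies between $c_{\alpha,s}N^{-s/2}$ and $C_sN^{-s/2}$.*

Accuracy $\varepsilon$ thus costs order $\varepsilon^{-2/s}$ queries without the adjoint, against order $\varepsilon^{-1/s}$ with it.

### 4.2 Learning from Passive Data

Training inputs are often drawn once and cannot be adapted. Given cumulants $G$ and values $\Phi=AG$, minimum-norm regression returns $AP_G$. For $p$ Gaussian cumulants, its expected squared spectral error is at least $\sigma_1(A)^2(1-p/n)$, as one sees by applying it to the top right singular vector.

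Least-squares TD treats the same data differently. With features $\Phi$, its estimate of $A$ is
$$\hat A^{\rm TD}=\Phi(\Phi^\top A^{-1}\Phi)^{-1}\Phi^\top=\Phi(\Phi^\top G)^{-1}\Phi^\top,$$
which needs no further query.

**Proposition 1 (TD error bound).** *Let $A$ be invertible and $\alpha$-sectorial with $\alpha<1$. Let $H=(A+A^\top)/2$, and let $G$ have full column rank. Then $\Phi^\top G$ is invertible and*
$$\|A-\hat A^{\rm TD}\|\le(1+\tan\theta)^2\sqrt{\sigma_1(A)}\ \big\|P^\perp_{H^{1/2}G}H^{1/2}\big\| .$$
*If $\sigma_j(A)\le j^{-s}$ with $s>1$, and $G$ is Gaussian with $4\le N\le n$ columns, the expected error is at most $C_{\alpha,s}N^{-s/2}$.*

The bound involves the symmetric part $H$, although the learner cannot query it. The rate matches Corollary 1.

## 5 Related Work

**Learning without the adjoint.** Halikias and Townsend (2023) show that general low-rank matrices cannot be recovered efficiently from forward products. The closest work to ours is that of Boullé et al. (2024). An accretive matrix of exactly low rank has the same row and column space, so it satisfies their near-symmetry condition. The losses in Theorem 2 arise once the rank is only approximately low, which their finite-dimensional analysis does not cover. Their rates for compact operators require a prior operator that describes the range of the adjoint. Smith et al. (2026) give an adaptive method that finds a column basis from forward products.

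Halikias et al. (2026) study the limits of transpose-free computation. They also ask whether the exponential rates known for self-adjoint elliptic equations (Schäfer and Owhadi, 2021; Boullé et al., 2023) survive without the adjoint. Those rates rely on spatial locality, which we do not assume, and we do not address that question. Corollary 1 shows that sectoriality and spectral decay alone cannot close the gap between the two kinds of access.

**Bootstrapped representations.** The contrast between invariant and singular subspaces, and the choice of cumulants that span the features, are taken from Le Lan et al. (2023). They also analyse random cumulants through the randomized range finder. Proposition 1 combines the view of least-squares TD as an oblique projection (Scherrer, 2010) with the argument of Céa's lemma. For symmetric $A$, its estimator is the Nyström approximation.

**Operator inequalities and lower bounds.** The dependence on $q$ in Lemma 2 is an inequality of Landau–Kolmogorov type. Such inequalities are classical for dissipative operators (Kato, 1971; Chernoff, 1979). The lemma takes the place of the symmetric power inequality of Halko et al. (2011). The exponent in Lemma 3 parallels Kato's (1961) comparison of the fractional powers of an accretive operator and its adjoint. Fractional integration is a standard example of a sectorial Volterra operator. Planting directions in a random matrix to bound adaptive query complexity follows Simchowitz et al. (2018), who treat symmetric spikes. Our planted block is nilpotent, and we control it through its exact Gaussian posterior.

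## 6 Conclusion

We have determined, up to constants, how accurately a sectorial matrix can be learnt from forward queries. Bootstrapping attains the optimum. It loses a factor $\min\{k,\log(n/N)\}^\alpha$ on the features and a square root on the operator, and no algorithm avoids either loss.

Our analysis assumes exact observations, and the constants in the lower bounds deteriorate as the sector closes. Natural next steps are the rates under noisy observations and the transition to the symmetric case as $\alpha\to0$.

## Appendix A. Results We Use

**(F1) Functional calculus** (Crouzeix and Palencia, 2017). If $f$ is analytic in a neighbourhood of $W(B)$, then $\|f(B)\|\le(1+\sqrt2)\max_{W(B)}|f|$. We round the constant up to $3$.

**(F2) Range finder** (Halko et al., 2011, Theorems 9.1 and 10.6). Let $M\in\mathbb R^{n\times n}$ have singular values $\tau_j$, let $V_1$ hold its first $r$ right singular vectors, and let $G\in\mathbb R^{n\times p}$. If $V_1^\top G$ has full row rank, then
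$$\|P^\perp_{MG}M\|\le\tau_{r+1}\big(1+\|G\|\,\|(V_1^\top G)^\dagger\|\big).$$
If $G$ is standard Gaussian, $r\ge2$ and $r+2\le p\le n$, then
$$\mathbb E\|P^\perp_{MG}M\|\le\Big(1+\sqrt{\tfrac r{p-r-1}}\Big)\tau_{r+1}+\frac{e\sqrt p}{p-r}\Big(\sum_{j>r}\tau_j^2\Big)^{1/2}.$$
In particular, suppose that $\tau_j\le Kj^{-a}$ for all $j\ge2$, with $a>1/2$. Taking $r=\lfloor p/2\rfloor$ gives, for $p\ge4$,
$$\mathbb E\|P^\perp_{MG}M\|\le C_aKp^{-a}.\tag{1}$$

**(F3) Gaussian matrices** (Davidson and Szarek, 2001). A standard Gaussian $a\times b$ matrix with $a\ge b$ has expected norm at most $\sqrt a+\sqrt b$. Each of the events $\sigma_1>\sqrt a+\sqrt b+t$ and $\sigma_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

We may assume $2k\le n$. Fix $h>64\sigma_{k+1}(A)$ and set
$$R=h(hI+A)^{-1},\qquad S=I-R=AR/h .$$
Accretivity gives $\|(hI+A)x\|^2\ge h^2\|x\|^2+\|Ax\|^2$. Hence $R$ and $S$ are commuting contractions, and $\sigma_{k+1}(S)\le1/64$.

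Products of leading singular values are submultiplicative (Horn's inequality), so
$$\sigma_{2k}(S^q)^{2k}\le\prod_{j\le2k}\sigma_j(S^q)\le\prod_{j\le2k}\sigma_j(S)^q\le64^{-kq}.$$
There is therefore a subspace $\mathcal Y$ of codimension $2k-1$ on which $\|S^qy\|\le8^{-q}\|y\|$.

Expand $I=(S+R)^{2q-1}$. Every term contains either $S^q$ or $R^q$, and the binomial coefficients in each group sum to $4^{q-1}$. For $y\in\mathcal Y$, this gives
$$\|y\|\le4^{q-1}\big(\|S^qy\|+\|R^qy\|\big)\le\tfrac12\|y\|+4^{q-1}\|R^qy\|,$$
so $\|y\|\le4^q\|R^qy\|$. For $x=R^qy$, we obtain
$$\|A^qx\|=h^q\|S^qy\|\le(h/2)^q\|x\|.$$
Since $R$ is invertible, these vectors $x$ form a subspace of codimension $2k-1$. Thus $\sigma_{2k}(A^q)\le(h/2)^q$. Let $h$ decrease to $64\sigma_{k+1}(A)$. ∎

### B.2 Proof of Lemma 2

Both sides are continuous in $B$. Replacing $B$ by $B+\epsilon I$, we may assume that $W(B)$ lies in the interior of $\mathcal S_\alpha$. The maximum in the statement is then positive, and we rescale $B$ so that it equals $1/32$. With $y=Bx$, we must show that $\|y\|\le C\min\{k,q\}^\alpha$.

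**The bound in terms of $q$.** Put $\beta=1/\alpha\ge1$ and, on the open sector, define
$$s(z)=\frac{z^\beta}{1+z^\beta},\qquad g(z)=\frac{s(z)}z .$$
There we have $\operatorname{Re}z^\beta\ge0$, so $|1+z^\beta|\ge\max\{1,|z|^\beta\}$. It follows that $|s|\le1$, $|g|\le1$ and $|1-s|\le|z|^{-\beta}$. For every integer $m\ge1$,
$$|z(1-s(z)^m)|\le\min\{2|z|,\ m|z|^{1-\beta}\}\le2m^\alpha,$$
as one sees by separating the cases $|z|\le m^\alpha$ and $|z|>m^\alpha$.

Let $S=s(B)=g(B)B$. Applying (F1) to $z(1-s^m)$, $s$, $g$ and $g^q$ gives
$$\|y-S^my\|\le6m^\alpha,\qquad\|S\|\le3,\qquad\sigma_{k+1}(S)\le\tfrac18,\qquad\|S^qy\|\le3\|B^{q+1}x\|\le4^{-q}.\tag{2}$$
Taking $m=q$ yields $\|y\|\le7q^\alpha$. This proves the lemma when $q\le18k$.

**The bound in terms of $k$.** Assume $q>18k$. We show that $S^my$ is already small at $m=18k$. Consider the vector-valued polynomial
$$F(w)=\frac1{\|y\|+1}\sum_{j=0}^{q-1}w^jS^jy .$$
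For $|w|\le4$, the last bound in (2) gives
$$\|(I-wS)F(w)\|=\frac{\|y-w^qS^qy\|}{\|y\|+1}\le1 .$$

Write $S=S_0+S_1$, with $\operatorname{rank}S_0\le k$, $\|S_0\|\le3$ and $\|S_1\|\le1/8$. For $|w|\le4$,
$$I-wS=(I-wS_1)(I-K(w)),\qquad K(w)=w(I-wS_1)^{-1}S_0 .$$
Here $\operatorname{rank}K(w)\le k$, $\|K(w)\|\le24$ and $\|(I-K(w))F(w)\|\le2$.

The matrix $I-K(w)$ acts as the identity on a subspace of codimension at most $k$. So at most $k$ of its singular values exceed $1$, and none exceeds $25$. The analytic function $D(w)=\det(I-K(w))$ therefore satisfies
$$D(0)=1,\qquad|D(w)|\le25^k,\qquad|D(w)|\,\|F(w)\|\le2\cdot25^k .$$
The last bound uses $\sigma_n(I-K)\|F\|\le\|(I-K)F\|$. Consequently,
$$\log^+\|F(w)\|\le k\log50-\log|D(w)| .$$

By Jensen's formula, $\log|D|$ has nonnegative mean on $|w|=4$. The nonnegative subharmonic function $\log^+\|F\|$ thus has mean at most $k\log50$ on this circle. The Poisson kernel of the disc of radius $4$ is at most $3$ at points of modulus $2$. Hence $\|F(w)\|\le50^{3k}\le2^{17k}$ on $|w|=2$.

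Cauchy's estimate for the coefficient of index $m=18k<q$ now gives
$$\|S^my\|\le2^{17k-m}(\|y\|+1)\le\tfrac12(\|y\|+1).$$
With the first bound in (2), we conclude that $\|y\|\le12(18k)^\alpha+1$. ∎

### B.3 Proof of Lemma 3

Let $\varepsilon=\|P_\Phi^\perp A\|\le\sigma_1(A)$ and $H=(A+A^\top)/2$. A unit vector $x$ orthogonal to $\Phi$ satisfies $\|A^\top x\|\le\varepsilon$. Since $0\preceq H\preceq\sigma_1(A)I$,
$$\|Hx\|^2\le\sigma_1(A)\,x^\top Hx=\sigma_1(A)\,x^\top A^\top x\le\sigma_1(A)\,\varepsilon .$$
From $Ax=2Hx-A^\top x$, we get $\|Ax\|\le2\sqrt{\sigma_1(A)\varepsilon}+\varepsilon\le3\sqrt{\sigma_1(A)\varepsilon}$. ∎

### B.4 Proof of Theorem 1

The features $\Phi$ span the range of $MG_0$, where $M=A^{q+1}$. Apply (F2) with $r=2k\le p/2$. By (F3), with probability at least $1-2e^{-p/128}$, we have $\|G_0\|\le3\sqrt n$ and
$$\sigma_{2k}(V_1^\top G_0)\ge\sqrt p-\sqrt{p/2}-\sqrt p/8\ge\sqrt p/6 .$$
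On this event, Lemma 1 gives
$$\|P_\Phi^\perp A^{q+1}\|\le19\sqrt{n/p}\,\big(32\sigma_{k+1}(A)\big)^{q+1}\le\big(256\,\sigma_{k+1}(A)\big)^{q+1}.$$
Apply Lemma 2 to $B=A^\top$ and to every unit vector orthogonal to $\Phi$. This yields
$$\|P_\Phi^\perp A\|\le C\min\{k,q\}^\alpha\max\big\{\sigma_{k+1}(A),\ \|P_\Phi^\perp A^{q+1}\|^{1/(q+1)}\big\},\tag{3}$$
and proves the first claim. Since $A-\hat A=AP_\Phi^\perp$, Lemma 3 proves the second. ∎

## Appendix C. Proofs for Section 4

### C.1 A Sectorial Block with Small Eigenvalues

**Lemma 4.** *Let $m\ge1$ and $\mu=m^\alpha\sin(\theta/2)/32$. There are $E\in\mathbb R^{m\times m}$ and a unit vector $b\in\mathbb R^m$ such that:*

1. *$I+E-\mu bb^\top$ is $\alpha$-sectorial;*
2. *$\|E\|\le2m^\alpha$;*
3. *$\|E^j\|\le\binom{m-1}j$ for all $j\ge0$. In particular, $E^m=0$ and $\operatorname{rank}E\le m-1$.*

*Proof.* Put $\rho=1-1/m$ and $\varphi(z)=(1-\rho z)^{-\alpha}=\sum_ja_jz^j$. Then $a_0=1$ and $0\le a_j\le1$. Let $I+E$ be the lower triangular Toeplitz matrix with entries $a_{i-j}$, for $0\le j\le i<m$.

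For $x\in\mathbb C^m$, write $f_x(t)=\sum_jx_je^{ijt}$. Then
$$x^*(I+E)x=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{it})|f_x(t)|^2\,dt .$$
Thus $I+E$ is a compression of multiplication by $\varphi$. Since $|\varphi|\le m^\alpha$ on the circle, claim 2 follows.

For claim 3, note that $E$ is nonnegative and entrywise at most the strictly lower triangular matrix of ones. The row and column sums of the $j$th power of that matrix count strictly monotone chains of $j$ further indices. They are at most $\binom{m-1}j$, which therefore bounds the spectral norm.

For claim 1, we have $\operatorname{Re}(1-\rho e^{it})\ge1/m$, so $\varphi(e^{it})\in\mathcal S_\alpha$ for every $t$. When $|t|\le1/m$, the number $1-\rho e^{it}$ has modulus at most $2/m$ and imaginary part at most $1/m$ in absolute value. For these $t$,
$$|\varphi(e^{it})|\ge m^\alpha/2,\qquad|\arg\varphi(e^{it})|\le\theta/2,$$
so $\varphi(e^{it})$ is at distance at least $16\mu$ from the complement of $\mathcal S_\alpha$. Since $\mathcal S_\alpha$ is a closed convex cone,
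$$x^*(I+E)x-\frac{16\mu}{2\pi}\int_{-1/m}^{1/m}|f_x|^2\,dt\ \in\ \mathcal S_\alpha .$$
By Cauchy–Schwarz,
$$\frac1{2\pi}\int_{-1/m}^{1/m}|f_x|^2\,dt\ge|\tilde b^\top x|^2,\qquad\tilde b_j=\sqrt{\frac m{4\pi}}\int_{-1/m}^{1/m}\cos(jt)\,dt .$$
The cosines are at least $1/2$, so $\|\tilde b\|^2\ge1/(4\pi)\ge1/16$. Adding a nonnegative number preserves membership in $\mathcal S_\alpha$. Claim 1 therefore holds with $b=\tilde b/\|\tilde b\|$. ∎

### C.2 The Planted Directions Stay Hidden

Let $\nu=\sin\theta/3$. Let $V\in\mathbb R^{d\times m}$ and $\Xi\in\mathbb R^{d\times d}$ be independent, with independent $\mathcal N(0,1/d)$ entries. Take $E,b$ from Lemma 4, and set $\tilde E=E/\nu$ and $v=Vb$. Consider the oracle that answers a query $x\in\mathbb R^d$ with the pair
$$u=V^\top x,\qquad y=\Xi x+V\tilde Eu .\tag{4}$$

**Lemma 5.** *There is $c_\alpha>0$ such that the following holds whenever $N\ge1$ and $1\le m\le c_\alpha\log(d/N)$. Suppose an algorithm makes $N$ queries to (4), collected in a matrix $X$, and returns $\hat v$. Then, with probability at least $0.9$,*
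$$\|P_X^\perp(v-\hat v)\|^2\ge1/8 .$$

*Proof.* Taking $c_\alpha$ small makes $d/N$ as large as we need. We condition on the random seed of the algorithm. The oracle is linear, so we may assume that the queries $x_1,\dots,x_N$ are orthonormal.

Let $X_t,U_t,Y_t$ collect the first $t$ queries and answers as columns, and let $\mathcal F_t$ be the $\sigma$-field they generate. Put
$$g_t=\Xi x_t,\qquad\Gamma_t=\Xi X_t,\qquad\Lambda_t=\tilde EU_t,$$
so that $Y_t=\Gamma_t+V\Lambda_t$. The matrix $\Lambda_t$ is $\mathcal F_t$-measurable. The query $x_t$ is determined by $(V,g_1,\dots,g_{t-1})$ and is orthogonal to the earlier queries. Hence $g_t\sim\mathcal N(0,I/d)$ is independent of $(V,g_1,\dots,g_{t-1})$.

**The posterior.** Given $\mathcal F_t$, the matrix $V$ has density proportional to
$$\exp\Big(-\frac d2\big(\|V\|_F^2+\|Y_t-V\Lambda_t\|_F^2\big)\Big)\quad\text{on }\{V:V^\top X_t=U_t\}.$$
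This follows by induction. Observing $u_{t+1}$ restricts the current Gaussian law to an affine subspace. Observing $y_{t+1}$ then multiplies its density by $\exp(-\frac d2\|y_{t+1}-V\tilde Eu_{t+1}\|^2)$.

Complete $X_t$ to an orthonormal basis of $\mathbb R^d$. The exponent splits into a sum over the basis vectors. For the new basis vectors $x$, the vectors $V^\top x$ are therefore conditionally independent, with
$$V^\top x\sim\mathcal N\big(Q_t^{-1}\Lambda_tY_t^\top x,\ Q_t^{-1}/d\big),\qquad Q_t=I+\Lambda_t\Lambda_t^\top .\tag{5}$$

**A recursion for the overlaps.** Define
$$z_{t+1}=Q_tu_{t+1}-\Lambda_tY_t^\top x_{t+1}=u_{t+1}-\tilde EU_t\Gamma_t^\top x_{t+1}.$$
By (5), its conditional law is $\mathcal N(0,Q_t/d)$. We have $\mathbb E\|U_t\|_F^2\le\mathbb E\|V\|_F^2=m$ and $\|\tilde E\|\le m/\nu$. So the matrix $Z=[z_1,\dots,z_N]$ satisfies
$$\mathbb E\|Z\|_F^2\le\frac Nd\,m\Big(1+\frac{m^2}{\nu^2}\Big).\tag{6}$$
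Let $T$ be the strictly upper triangular part of $\Gamma_N^\top X_N$. The definition of $Z$ reads $U_N=Z+\tilde EU_NT$. Since $\tilde E^m=0$,
$$U_N=\sum_{j=0}^{m-1}\tilde E^jZT^j.\tag{7}$$

The matrix $\Gamma_N^\top X_N-T$ is lower triangular, with entries $g_s^\top x_t$ for $t\le s$. These are independent $\mathcal N(0,1/d)$ variables, because $g_s$ is independent of $x_1,\dots,x_s$ and of the earlier rows. Filling in the missing entries independently and applying Jensen's inequality and (F3) bounds its expected norm by $2\sqrt{N/d}$. Also $\|\Gamma_N^\top X_N\|\le\|\Xi\|$. Hence $\|T\|\le4$, except with probability $2\sqrt{N/d}+e^{-d/2}$.

Combine this with (7), claim 3 of Lemma 4, and Markov's inequality in (6). With probability at least $0.95$,
$$\|\Lambda_N\|\le\frac m\nu\Big(1+\frac4\nu\Big)^{m-1}\|Z\|_F\le C_\alpha^m\sqrt{N/d}\le1,$$
where the last step holds for $c_\alpha$ small enough.

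**The remaining uncertainty.** The event $\|\Lambda_N\|\le1$ belongs to $\mathcal F_N$. On it, (5) shows that the $d-N$ coordinates of $P_X^\perp v$ are conditionally independent Gaussians, with variance $b^\top Q_N^{-1}b/d\ge1/(2d)$. A noncentral chi-square variable stochastically dominates a central one. So $\|P_X^\perp(v-\hat v)\|^2$ conditionally dominates $\chi^2_{d-N}/(2d)$. Since $d-N\ge d/2$, Chebyshev's inequality shows that this is at least $1/8$, except with probability $16/d\le0.05$. ∎

### C.3 Proof of Theorem 2

**Upper bounds.** Let $L=\log(en/N)$ and $p=\lfloor N/(20L)\rfloor$. The hypothesis on $N$ gives $p\ge N/(40L)\ge\max\{4k,230\}$. Then $\log(en/p)\le L+\log(40L)\le5L$, so $(q+2)p\le8Lp\le N$. Theorem 1 applies with success probability at least $2/3$, and $\min\{k,q\}\le C\ell$. Error at most $1$ is attained by returning zero.

**The hard matrices.** Put $d=n-1$. With the constant $c_\alpha$ of Lemma 5, let
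$$m=\min\Big\{k,\ \Big\lfloor c_\alpha\log\frac d{2N}\Big\rfloor,\ \lfloor\delta^{-1/\alpha}\rfloor\Big\}.$$
If $N/n$ is small enough, then $1\le m\le d/4$ and
$$c'_\alpha\min\{1,\ell^\alpha\delta\}\le m^\alpha\delta\le1.\tag{8}$$
In the notation of Appendix C.2, set $\delta'=\delta/32$ and $\eta=\sin\theta\sqrt{\delta'\mu}$, and define
$$B=5I+\nu\Xi+VEV^\top,\qquad A=\begin{bmatrix}1/4&\eta v^\top\\0&\delta'B\end{bmatrix}.$$
Let $\mathcal E$ be the event that $\|V\|\le2$ and $\|\Xi\|\le3$. By (F3), it has probability at least $1-2e^{-d/8}\ge0.9$. We check that $A\in\mathcal A$ on $\mathcal E$.

*Sectoriality.* We have
$$B-\mu vv^\top=V(I+E-\mu bb^\top)V^\top+(4I-VV^\top)+(I+\nu\Xi).$$
The first term is $\alpha$-sectorial by Lemma 4. The second is positive semidefinite. The third has its numerical range in the disc of radius $\sin\theta$ about $1$, which lies in $\mathcal S_\alpha$. So $B-\mu vv^\top$ is $\alpha$-sectorial.

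At $(x_0,x)\in\mathbb C^{1+d}$, the quadratic form of $A$ equals
$$\delta'x^*(B-\mu vv^\top)x+\big(a+\eta\,\bar x_0v^\top x\big),\qquad a=\tfrac14|x_0|^2+\delta'\mu|v^\top x|^2 .$$
The arithmetic-geometric mean inequality gives $|\eta\,\bar x_0v^\top x|\le a\sin\theta$. Both summands therefore lie in $\mathcal S_\alpha$.

*Norm.* We have $\|B\|\le6+8m^\alpha\le14m^\alpha$, and $\eta\le1/32$ by (8). Hence $\|A\|\le\frac14+\frac1{16}+\frac{14}{32}<1$.

*Singular values.* Removing the first row of $A$ and the term $\delta'VEV^\top$ is a change of rank at most $1+(m-1)\le k$. What remains has norm at most $6\delta'\le\delta$. Hence $\sigma_{k+1}(A)\le\delta$.

**Operator error.** One query to (4) determines $A(x_0,x)$, because $v^\top x=b^\top u$ and $Bx=5x+\nu y$. Given an estimate $\hat A$, let $\eta\hat v^\top$ be the last $d$ entries of its first row. By Lemma 5, with probability at least $0.9$,
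$$\|A-\hat A\|\ge\eta\|v-\hat v\|\ge\eta/\sqrt8\ge c_\alpha\sqrt{m^\alpha\delta}.$$

**Representation error.** Given $\Phi$ with at most $N$ columns, also query the last $d$ coordinates of each column. Apply Lemma 5 with $2N$ queries and $\hat v=0$. With probability at least $0.9$, the vector $w=P_X^\perp v$ has $\|w\|^2\ge1/8$. The vector $(0,w)$ is orthogonal to $\Phi$. On $\mathcal E$, the matrix $B-\mu vv^\top$ is accretive, so
$$\|P_\Phi^\perp A\|\ge\frac{\delta'w^\top Bw}{\|w\|^2}\ge\frac{\delta'\mu(v^\top w)^2}{\|w\|^2}=\delta'\mu\|w\|^2\ge c_\alpha m^\alpha\delta .$$

In each case, the lower bound and $\mathcal E$ hold together with probability at least $0.8$. By averaging, there is a fixed $A\in\mathcal A$ on which the algorithm incurs this error with probability at least $0.8$. Inequality (8) completes the proof. ∎

### C.4 The Rates with the Adjoint

The upper bounds of order $\delta$ were recalled in Section 2.2.

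For the lower bounds, let $N\le n/2$ with $n$ large. The matrix $\delta I$ forces representation error $\delta$. For the operator error, take $A=\delta(I+\nu\Xi)/2$, where $\Xi$ is $n\times n$ with independent $\mathcal N(0,1/n)$ entries. When $\|\Xi\|\le3$, this matrix is $\alpha$-sectorial and has norm at most $\delta$.

Suppose that each query $x$ reveals both $\Xi x$ and $\Xi^\top x$. Conditionally on the answers, the compression of $\Xi$ to the orthogonal complement of the queries still has independent $\mathcal N(0,1/n)$ entries. The chi-square argument of Lemma 5, applied to one column of this compression, gives $\|A-\hat A\|\ge c_\alpha\delta$ with probability at least $0.9$.

Taking $n$ to be a large multiple of $N$ and $\delta=n^{-s}$ gives the lower bound of order $N^{-s}$ in Table 1. The matching upper bound appears in the next proof.

### C.5 Proof of Corollary 1

For the lower bound, apply Theorem 2 with $k=1$, $n=\lceil N/c_\alpha\rceil$ and $\delta=n^{-s}$. Every matrix in that class satisfies $\sigma_j\le j^{-s}$ for all $j$.

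For the upper bound, we may assume that $N<n$ and that $N$ exceeds a constant depending on $s$. Bootstrap with $q=\lceil1/s\rceil$ and $p=\lfloor N/(q+2)\rfloor$. Lemma 1 gives
$$\sigma_j(A^{q+1})\le\big(32\,(j/2)^{-s}\big)^{q+1}\qquad(j\ge2).$$
Since $s(q+1)>1$, inequality (1) and Markov's inequality show that $\|P_\Phi^\perp A^{q+1}\|\le C_sp^{-s(q+1)}$ with probability at least $2/3$. Inequality (3) is deterministic and holds for all $k,q\ge1$. With $k=p$, it gives $\|P_\Phi^\perp A\|\le C_sN^{-s}$. Lemma 3 then yields $\|A-\hat A\|\le C_sN^{-s/2}$.

If the adjoint is available, the last $p$ queries can compute $A^\top\Phi$ instead. The estimate $\Phi\Phi^\top A$ then has error at most $C_sN^{-s}$. ∎

### C.6 Proof of Proposition 1

Write $A=H+K$, with $K$ skew-symmetric, and let $\|x\|_H^2=x^\top Hx$. Sectoriality means that $\pm iK\preceq(\tan\theta)H$. With $\kappa=1+\tan\theta$, it follows that
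$$|y^\top Ax|\le\kappa\|x\|_H\|y\|_H\qquad\text{for all }x,y.\tag{9}$$
Since $A$ is invertible, (9) forces $H\succ0$. The matrix $\Phi^\top G=G^\top A^\top G$ then has positive definite symmetric part, so it is invertible.

Fix $f$ and let $r=f-G(\Phi^\top G)^{-1}\Phi^\top f$. Then $(A-\hat A^{\rm TD})f=Ar$ and $r^\top AG=0$. For every $w$,
$$\|r\|_H^2=r^\top Ar=r^\top A(f-Gw)\le\kappa\|r\|_H\|f-Gw\|_H .$$
Minimizing over $w$ gives $\|r\|_H\le\kappa\|P^\perp_{H^{1/2}G}H^{1/2}f\|$. By (9) again, $\|Ar\|\le\kappa\sqrt{\sigma_1(A)}\,\|r\|_H$. This proves the first claim.

Finally, $x^\top Hx\le\|Ax\|$ for unit vectors $x$, so the min-max principle gives $\sigma_j(H)\le\sigma_j(A)$. Thus $\sigma_j(H^{1/2})\le j^{-s/2}$. The second claim follows from (1), with $M=H^{1/2}$ and $a=s/2>1/2$. ∎
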